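# Precision Matrix Estimation and Graph Recovery for Elliptical Distributions with Hubs: The Role of Degeneracy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guarantees for sparse precision matrices are usually stated in terms of the maximum degree $s$ of the graph. We obtain sharper ones in terms of its degeneracy, which is bounded for planar and preferential attachment graphs however large their hubs are. Our procedures take an upper bound $k$ on the degeneracy as input. They apply to $n$ observations of any nondegenerate elliptical distribution in dimension $d\ge 7\log n$, without moment conditions. First, if every nonzero partial correlation has magnitude at least $\rho$, we recover the graph from $O(k\rho^{-2}\log d)$ observations using $d^{O(k)}$ least squares fits, with no assumption on the condition number. For fixed $k$ and $\rho\le1/6$, this is polynomial time and optimal sample size. Second, if the inverse correlation matrix has bounded eigenvalues and $n\gtrsim s\log d$, we estimate the precision matrix up to scale at the spectral rate $\sqrt{ks\log d/n}$, in time polynomial in $n$ and $d$ for all $k$. This rate is minimax optimal when it is at most one, $k\le s$, $ks\le d^{1-a}$ for a fixed $a>0$, and $n\ge\log^2 d$.**

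***Index Terms*— Precision matrix, elliptical distribution, hub, degeneracy, minimax rate, model selection.**

## I. Introduction

Let $\boldsymbol X\in\mathbb R^d$ be elliptically distributed with scatter matrix $\boldsymbol\Sigma$, and let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. The nonzero off-diagonal entries of $\boldsymbol\Omega$ define a graph $G$. We study how to estimate $\boldsymbol\Omega$ and $G$ from $n$ independent observations when the degrees in $G$ are very unequal.

Zhao and Liu [1] argued that each column of $\boldsymbol\Omega$ should be regularized according to its own sparsity. Their EPIC estimator is a calibrated form of CLIME [2]. Let $\boldsymbol\Gamma$ be the inverse correlation matrix and $s$ the maximum degree. Under bounded fourth moments and bounded $\Lambda_{\max}(\boldsymbol\Gamma)$, they proved

$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_2=O_P\Big(\|\boldsymbol\Gamma\|_1\, s\sqrt{\log d/n}\Big).\tag{1}$$

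For Gaussian data with bounded spectrum, the factor $\|\boldsymbol\Gamma\|_1$ can be removed [3]; see also [4]. The resulting rate $s\sqrt{\log d/n}$ is optimal over all graphs of maximum degree $s$ [5].

For graph recovery, let $\rho$ be a lower bound on the magnitudes of the nonzero partial correlations. In the Gaussian case, order $\rho^{-2}\log d$ observations are necessary [6]. Misra, Vuffray and Lokhov [7] showed that, whatever the condition number,

$$O(s\rho^{-2}\log d)\ \text{observations and}\ d^{O(s)}\ \text{time}\tag{2}$$

suffice. Faster algorithms are known for trees [8], for attractive or walk-summable models [9], and under eigenvalue or incoherence conditions [2], [10].

These results have two weaknesses when $G$ has hubs. (i) Consistency in spectral norm is guaranteed only for $n\gg s^2\log d$. A preferential attachment tree, which is one of the test cases in [1], has $s\asymp\sqrt d$ [11], so nothing is guaranteed for $n<d$. (ii) A single hub of growing degree makes the running time in (2) superpolynomial.

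We address both through the *degeneracy* of $G$. This is the least $k$ such that every subgraph has a vertex of degree at most $k$. It is at most $1$ for forests and $5$ for planar graphs, and it never exceeds the treewidth or the maximum degree. The band and scale-free graphs in the experiments of [1] have degeneracy $2$ and $1$. The Erdős–Rényi graphs used there have bounded degeneracy with high probability.

Suppose that a bound $k$ is supplied and that $d\ge7\log n$. We prove the following for elliptical data.

- The degeneracy can replace the maximum degree in both parts of (2), still with no condition on the eigenvalues. To our knowledge, a polynomial-time, sample-optimal guarantee of this kind is new even for planar Gaussian models.
- If $\Lambda_{\max}(\boldsymbol\Gamma)$ is bounded and $n\gtrsim s\log d$, then $\boldsymbol\Omega$ can be estimated up to scale at the rate $\sqrt{ks\log d/n}$. For preferential attachment trees, $n\gg\sqrt d\log d$ is therefore enough.
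- This rate is optimal in the range stated in the abstract. Graph recovery also becomes harder with $k$: it needs order $\sqrt k/\rho^2$ observations when $k\ge3$, $\rho\le1/6$ and $d\ge k/\rho^2$.

Both procedures use the fact that every edge appears in two columns, so that the easy columns constrain the hard ones.

§II fixes notation, §III gives the procedures, and §IV states their guarantees and the lower bounds. §V discusses related work and limitations. All proofs are in the appendices.

## II. Background

For a matrix $\mathbf M$, we write $\|\mathbf M\|_2$ for the spectral norm, $\|\mathbf M\|_1$ for the largest absolute column sum, and $\|\mathbf M\|_{\rm col}=\max_j\|\mathbf M_{*j}\|_2$. For $\boldsymbol u\in\mathbb R^m$, put $\|\boldsymbol u\|_m=\|\boldsymbol u\|_2/\sqrt m$. The letters $C,c$ denote positive universal constants that may change between lines.

*Definition II.1:* The vector $\boldsymbol X$ is elliptical with scatter $\boldsymbol\Sigma\succ0$ if $\boldsymbol X\overset d=\boldsymbol\mu+\xi\boldsymbol\Sigma^{1/2}\boldsymbol U$, where $\boldsymbol U$ is uniform on the unit sphere and $\xi>0$ is independent of $\boldsymbol U$.

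The center $\boldsymbol\mu$ and the law of $\xi$ are unknown and unrestricted, so $\boldsymbol\Omega$ is identified only up to scale. Our targets are

$$\boldsymbol\Omega^\circ=\boldsymbol\Omega/\boldsymbol\Omega_{dd}\qquad\text{and}\qquad \mathbf P=\big[\boldsymbol\Omega_{ij}/\sqrt{\boldsymbol\Omega_{ii}\boldsymbol\Omega_{jj}}\big].$$

The off-diagonal entries of $\mathbf P$ are the negatives of the partial correlations. Let $\boldsymbol\Gamma$ be the inverse of $\boldsymbol\Sigma$ rescaled to unit diagonal. Let $N_j$ be the neighborhood of $j$ in $G$, and put $\sigma_j=\boldsymbol\Omega_{jj}^{-1/2}$ and $\nu=\|\mathbf P\|_2$.

Suppose that $G$ has degeneracy at most $k$. Repeatedly removing a vertex of least degree orients $G$ with out-degrees at most $k$. Hence every vertex set $U$ spans at most $k|U|$ edges, and $G$ is $(k+1)$-colorable.

*Remark 1:* We will use the inequalities

$$\nu\le k+1,\qquad \nu\le\Lambda_{\max}(\boldsymbol\Gamma),\qquad \|\mathbf P_{*j}\|_2^2\le\nu.\tag{3}$$

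For the first, split $\boldsymbol v=\sum_c\boldsymbol v_c$ by color. Then $\boldsymbol v^T\mathbf P\boldsymbol v\le(k+1)\sum_c\boldsymbol v_c^T\mathbf P\boldsymbol v_c=(k+1)\|\boldsymbol v\|_2^2$. The second holds because $\mathbf P$ is $\boldsymbol\Gamma$ rescaled to unit diagonal and $\boldsymbol\Gamma_{jj}\ge1$. The third follows from $\mathbf P^2\preceq\nu\mathbf P$. The smallest eigenvalue of $\mathbf P$ may still be arbitrarily close to zero.

## III. Method

We first normalize the observations. The graph is then estimated by the search in §III.B, and the matrix by the regressions and projection in §III.C–D.

### A. Radial Normalization

Let $\ell=\lceil3\log n\rceil$. Take differences of disjoint pairs of observations. Set aside $\ell$ reference groups of $\ell-1$ differences each, and call the remaining differences $\boldsymbol z_1,\dots,\boldsymbol z_m$. We have $m\ge n/4$ once $n$ exceeds a universal constant.

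For a block $B$ of $\ell$ coordinates, let $\mathbf R_t\in\mathbb R^{\ell\times(\ell-1)}$ contain the $t$th reference group restricted to $B$. Define

$$h(\boldsymbol z)=\prod_{t=1}^{\ell}\big|\det[\boldsymbol z_B,\mathbf R_t]\big|^{1/\ell},\qquad \boldsymbol y_i=\boldsymbol z_i/h(\boldsymbol z_i).\tag{4}$$

Let $\mathbf Y$ have rows $\boldsymbol y_i^T$ and columns $\mathbf Y_j$. When variable $j$ is the response in a regression, we use $B=\{1,\dots,\ell\}$ if $j>\ell$, and $B=\{\ell+1,\dots,2\ell\}$ otherwise. Thus $j\notin B$.

Division by a homogeneous function removes the radial variable, as in Tyler's estimator [12]. Geometric means serve as scale estimators in [13]. The determinants make (4) insensitive to the conditioning of $\boldsymbol\Sigma$.

### B. Neighborhood Search

Set $w=60e^4$, $L=20w^2\log d$ and $\gamma=17L/m$. For a set $A\not\ni j$, let $\mathrm{RSS}_j(A)$ be the residual sum of squares from regressing $\mathbf Y_j$ on the columns in $A$. We use a score of extended BIC type [14]:

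$$F_j(A)=\log\mathrm{RSS}_j(A)+\gamma|A|\quad\text{if }\gamma|A|\le1,\qquad F_j(A)=\infty\quad\text{otherwise}.\tag{5}$$

Exhaustive search for the neighborhood of a hub would examine about $\binom ds$ sets. Instead, each vertex keeps a list $A_j$, initially empty, and the following round is repeated $\lceil4\log d\rceil$ times.

1. Start with $\mathcal P=\emptyset$. While there is an $i\notin\mathcal P$ for which
$$O_i=A_i\setminus\{l\in\mathcal P: i\in A_l\}$$
has at most $4k$ elements, record this set $O_i$ and add $i$ to $\mathcal P$.
2. For every $j$, put $K_j=\{i\in\mathcal P:j\in A_i\}$.
3. For every $j$, consider the current $A_j$ and all sets obtained from $K_j$ by adding at most $4k$ elements and deleting at most $20k$. Replace $A_j$ by a candidate of least score.

The estimate $\widehat G$ joins $i$ and $j$ when each is on the other's final list.

A vertex cannot tell whether its list is already correct, and wrong lists could mislead other vertices. Step 1 accepts a list only if all but $4k$ of its entries are confirmed by lists accepted earlier. This limits the harm that wrong lists can do, whatever they contain.

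*Proposition III.1:* Let $G$ have degeneracy at most $k$. Let $F_1,\dots,F_d$ be any scores such that $N_j$ is the unique minimizer of $F_j$. Then the search ends with $A_j=N_j$ for all $j$, after $O(d^{24k+1}\log d)$ score evaluations.

Appendix A contains the proof.

### C. Column Estimation

For each $j$ we compute regression coefficients $\widehat{\boldsymbol\beta}^{(j)}$, with $j$th entry zero. There are two choices.

- *Refitting* uses least squares on the final list $A_j$.
- The *square-root Lasso* [15], [3], [4] does not need the search. With $\lambda=8w\sqrt{\log d/m}$, it minimizes
$$\|\mathbf Y_j-\mathbf Y\boldsymbol b\|_m+\lambda\sum_{l}\|\mathbf Y_l\|_m|b_l|\quad\text{subject to }b_j=0.\tag{6}$$

Let $\widehat\sigma_j=\|\mathbf Y_j-\mathbf Y\widehat{\boldsymbol\beta}^{(j)}\|_m$. Coordinate $d$ lies outside both blocks, so we fit it once with each. Put $\widehat\tau_j=\widehat\sigma_j/\widehat\sigma_d$, using the same block in numerator and denominator. Define

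$$\widetilde{\mathbf P}_{jj}=1,\qquad\widetilde{\mathbf P}_{lj}=-\widehat\beta^{(j)}_l\,\widehat\tau_l/\widehat\tau_j\quad(l\ne j).$$

### D. Symmetric Estimation with Bounded Degeneracy

Following the projection step of [1], but in a different norm, let $\overline{\mathbf P}$ minimize $\|\mathbf M-\widetilde{\mathbf P}\|_{\rm col}$ over symmetric $\mathbf M$ with unit diagonal. Next solve the following linear program in $t$ and $(x_{ij})_{i\neq j}$:

$$\begin{aligned}\min\ t\quad\text{s.t.}\quad &x_{ij}\ge0,\qquad x_{ij}+x_{ji}\le1,\qquad\textstyle\sum_{j}x_{ij}\le k\ \ \text{for all }i,\\ &\textstyle\sum_{i\ne j}(1-x_{ij}-x_{ji})\overline{\mathbf P}_{ij}^2\le t\ \ \text{for all }j.\end{aligned}\tag{7}$$

Obtain $\widehat{\mathbf P}$ from $\overline{\mathbf P}$ by zeroing the off-diagonal entries with $x_{ij}+x_{ji}<1/2$. Finally, put $\widehat{\boldsymbol\Omega}_{ij}=\widehat{\mathbf P}_{ij}/(\widehat\tau_i\widehat\tau_j)$. All the programs in (6)–(7) and the projection are convex, and their sizes do not depend on $k$.

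*Proposition III.2:* If $G$ has degeneracy at most $k$, then
$$\|\widehat{\mathbf P}-\mathbf P\|_2\le23\sqrt k\,\|\widetilde{\mathbf P}-\mathbf P\|_{\rm col}.$$

Appendix B contains the proof.

## IV. Statistical Properties

Let $C_0$ be a sufficiently large universal constant. We use the following conditions.

**(A.1)** The observations are independent copies of an elliptical $\boldsymbol X$, and $d\ge\max(3,7\log n)$. The graph has degeneracy at most $k$ and maximum degree at most $s$, where $k,s\ge1$.

**(A.2)** $\Lambda_{\max}(\boldsymbol\Gamma)\le\kappa_u$ and $n\ge C_0\kappa_us\log d$.

**(A.3)** For some $\rho\in(0,1]$, we have $|\mathbf P_{ij}|\ge\rho$ on every edge and $n\ge C_0\nu\rho^{-2}\log d$.

Conditions (A.2) and (A.3) are never needed together. Of the quantities $k,s,\kappa_u,\rho,\nu$, the procedures use only $k$. Below, "with high probability" means with probability at least $1-C/n-C/d$.

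*Lemma 1:* Assume (A.1), and fix either block $B$. We can write $\boldsymbol y_i=\alpha\omega_i\boldsymbol g_i$, where:

- the $\boldsymbol g_i$ are independent $N(0,\boldsymbol\Sigma)$ vectors, independent of the reference groups;
- $\alpha>0$ depends only on the reference groups;
- $\omega_i$ depends only on $(\boldsymbol g_i)_B$ and the reference groups.

With probability at least $1-4/n^2$, every $\omega_i$ lies in $[1,w]$.

Lemma 1 is proved in Appendix C.

### A. Parameter Estimation

We measure error by
$$\mathrm{Err}=\max\Big\{\|\widehat{\mathbf P}-\mathbf P\|_2,\ \|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega^\circ\|_2/\|\boldsymbol\Omega^\circ\|_2\Big\}.$$

**Theorem IV.1:** Under (A.1) and (A.2), the estimator based on (6) satisfies, with high probability,

$$\mathrm{Err}\le C\kappa_u\sqrt{\frac{ks\log d}{n}}.\tag{8}$$

**Theorem IV.2:** Fix $a\in(0,1)$. There are $c_a,d_a>0$ with the following property. Suppose that $d\ge d_a$, $1\le k\le s$, $ks\le d^{1-a}$ and $n\ge\log^2d$. For every estimator $\widehat{\mathbf P}$, there is a Gaussian model with degeneracy at most $k$, maximum degree at most $s$, $\Lambda_{\max}(\boldsymbol\Gamma)\le2$ and $\boldsymbol\Omega=\mathbf P$, under which

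$$\mathbb P\Big(\|\widehat{\mathbf P}-\mathbf P\|_2\ge c_a\min\big\{1,\sqrt{ks\log d/n}\big\}\Big)\ge\tfrac13.$$

The two theorems are proved in Appendices D and E.

*Remark 2:* Taking $k=s$ gives the known rate $s\sqrt{\log d/n}$. One factor $\sqrt s$ in that rate is the cost of estimating the fullest column. The other is the cost of dense subgraphs, and it disappears when $k$ is bounded.

### B. Model Selection

**Theorem IV.3:** Under (A.1) and (A.3), with high probability $\widehat G=G$, and the refitted estimator satisfies

$$\mathrm{Err}\le C\sqrt{\frac{\nu k(s+\log d)}{n}}.\tag{9}$$

The search uses $d^{O(k)}$ least squares fits. By (3), the sample size requirement in (A.3) holds whenever $n\ge2C_0k\rho^{-2}\log d$, regardless of the condition number.

**Theorem IV.4:** Let $0<\rho\le1/6$ and $k\ge1$. Consider the Gaussian models with degeneracy at most $k$ and $|\mathbf P_{ij}|\ge\rho$ on every edge. In each of the following cases, every graph estimator fails with probability at least $1/3$ on one of these models:

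(i) $d\ge36$ and $n\le c\rho^{-2}\log d$;

(ii) $k\ge3$, $d\ge k/\rho^2$ and $n\le c\sqrt k/\rho^2$.

The two theorems are proved in Appendices F and G.

*Remark 3:* Case (i) is known [6]. It shows that the sample size in Theorem IV.3 is optimal whenever $\nu$ is bounded, and in particular whenever $k$ is bounded. Case (ii) shows that the additive bound $O((k+\rho^{-2})\log d)$ is false in general.

*Remark 4:* By (3), every degree is at most $\nu/\rho^2$, so hubs necessarily have weak edges. Even for fixed $k$, the exponent in (2) can grow like $\rho^{-2}$. The exponent in Theorem IV.3 does not depend on $\rho$.

## V. Discussion and Conclusion

We have shown that the degeneracy enters the minimax rate in spectral norm, and that it bounds both the sample size and the time needed to recover an ill-conditioned graph.

The closest idea in earlier work is that of Tandon and Ravikumar [16]. For Ising models with few hubs, they recover an edge from its endpoint of lower degree. Our search also finds edges between hubs, through any number of layers. Penalties designed for Gaussian hubs are studied in [17], [18]. Walk-summable models with small local separators are treated in [19], and ill-conditioned regression on a known graph of low treewidth in [20]. The sample size $O(\rho^{-2}\log d)$ was obtained for attractive models in [9], by exhaustive search.

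For covariance matrices, El Karoui [21] measures sparsity by closed walks instead of degrees. That approach thresholds accurate entrywise estimates. For precision matrices, entries cannot in general be estimated more accurately than $s\log d/n$ [22], which is why Proposition III.2 uses only column errors. For elliptical data, the spatial-sign version of CLIME [23] has a spectral bound that is again linear in $s$.

Our results have several limitations. The bound $k$ must be supplied. The constants and the exponent of the search are large, and we make no claim about numerical performance. For growing $k$, a gap remains between the lower bound $(\sqrt k+\log d)/\rho^2$ and the upper bound $k\log d/\rho^2$. Finally, we do not obtain a running time whose exponent is independent of $k$ for arbitrary ill-conditioned models.

## Appendix A
## Proof of Proposition III.1

The proof peels the graph in logarithmically many layers, as in [24], while allowing arbitrary wrong lists.

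Call an ordered vertex set $D$ *settled* if each $i\in D$ satisfies $A_i=N_i$ and has at most $4k$ neighbors that are not earlier members of $D$. The empty set is settled. A settled set stays settled, because $N_i$ is the unique minimizer of $F_i$ and the current list is always a candidate.

Let $D$ be settled at the start of a round. We claim that $D\subseteq\mathcal P$ after Step 1. Otherwise, let $i$ be the first member of $D$ outside $\mathcal P$. Its earlier neighbors in $D$ belong to $\mathcal P$ and list $i$. Hence $|O_i|\le4k$, and Step 1 would not have stopped.

Let $U$ be the complement of $D$, and put $O_i=\emptyset$ for $i\notin\mathcal P$. Fix $j\in U$. Every neighbor of $j$ in $D$ belongs to $K_j$, so
$$N_j\setminus K_j\subseteq N_j\cap U.$$

Now let $i\in K_j\setminus N_j$. The list of $i$ is wrong, so $i\in U$. Either $j\in O_i$, or $j$ was accepted before $i$ and $i\in A_j$. In the latter case $i\in O_j$. Therefore
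$$|K_j\setminus N_j|\le4k+f_j,\qquad f_j=|\{i\in U:j\in O_i\}|.$$

Degeneracy and Step 1 give
$$\sum_{j\in U}|N_j\cap U|\le2k|U|,\qquad\sum_{j\in U}f_j\le4k|U|.$$
Thus at most half of $U$ has $|N_j\cap U|>4k$, and at most a quarter has $f_j>16k$. For every other $j\in U$, the set $N_j$ is a candidate in Step 3 and is selected. Appending these vertices to $D$ gives a settled set.

Each round therefore multiplies $|U|$ by at most $3/4$. Since $d(3/4)^{4\log d}<1$, every vertex is eventually settled. A vertex examines at most $d^{24k}+1$ sets per round. □

## Appendix B
## Proof of Proposition III.2

Put $\epsilon=\|\widetilde{\mathbf P}-\mathbf P\|_{\rm col}$. Since $\mathbf P$ is feasible for the projection, $\|\overline{\mathbf P}-\mathbf P\|_{\rm col}\le2\epsilon$.

The indicator of an orientation of $G$ with out-degrees at most $k$ is feasible in (7) with $t=4\epsilon^2$. Each deleted entry has coefficient greater than $1/2$ in the last constraint. So the squares of the entries deleted from any column sum to at most $8\epsilon^2$. Thus $\boldsymbol\Delta=\widehat{\mathbf P}-\mathbf P$ satisfies
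$$\|\boldsymbol\Delta\|_{\rm col}\le(2+\sqrt8)\epsilon\le5\epsilon.$$

Orient each retained pair away from an endpoint $i$ with $x_{ij}\ge1/4$. The out-degrees are at most $4k$. Together with the orientation of $G$, this orients the support of $\boldsymbol\Delta$ with out-degrees at most $5k$. Hence $\boldsymbol\Delta=\mathbf V+\mathbf V^T$, where each row of $\mathbf V$ has at most $5k$ nonzero entries and $\|\mathbf V\|_{\rm col}\le5\epsilon$. Such splittings are familiar from the theory of Schur multipliers [25].

By the Cauchy–Schwarz inequality in each row,
$$\|\mathbf V\boldsymbol v\|_2^2\le5k\sum_{i,j}\mathbf V_{ij}^2v_j^2\le125k\epsilon^2\|\boldsymbol v\|_2^2.$$
It follows that $\|\boldsymbol\Delta\|_2\le2\sqrt{125k}\,\epsilon\le23\sqrt k\,\epsilon$. □

## Appendix C
## Proof of Lemma 1

After multiplication by $\boldsymbol\Sigma^{-1/2}$, each difference is spherically symmetric and almost surely nonzero. On an enlarged probability space, we may therefore write $\boldsymbol z_i=r_i\boldsymbol g_i$ with $r_i>0$ and $\boldsymbol g_i$ as stated. By homogeneity, $\boldsymbol y_i=\boldsymbol g_i/h(\boldsymbol g_i)$.

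Fix $i$, and write $\boldsymbol\Sigma_{BB}^{-1/2}(\boldsymbol g_i)_B=R\boldsymbol v$ with $\|\boldsymbol v\|_2=1$. Let $\boldsymbol u_t$ be a unit normal to the columns of $\boldsymbol\Sigma_{BB}^{-1/2}\mathbf R_t$. Up to signs, the $\boldsymbol u_t$ are independent and uniform on the sphere. For some $h_0>0$ depending only on the reference groups,
$$h(\boldsymbol g_i)=h_0\,\frac R{\sqrt\ell}\,\prod_{t=1}^\ell V_t^{1/\ell},\qquad V_t=\sqrt\ell\,|\boldsymbol u_t^T\boldsymbol v|.$$

The $V_t$ are independent and identically distributed, and independent of $R$. Since $\mathbb EV_t^2=1$, we have $\mathbb EV_t^{1/2}\le1$. The product $RV_t/\sqrt\ell$ is distributed as $|N(0,1)|$, and $\mathbb E(R/\sqrt\ell)^{-1/2}\ge1$ by Jensen's inequality. Hence $\mathbb EV_t^{-1/2}\le\mathbb E|N(0,1)|^{-1/2}<2$.

Markov's inequality, applied to $\prod_tV_t^{\pm1/2}$, shows that $\prod_tV_t^{1/\ell}\in[e^{-2}/4,e^2]$ except with probability $2e^{-\ell}$. The chi-square Chernoff bound shows that $R/\sqrt\ell\in[1/5,3]$ except with probability $2e^{-\ell}$. Take $\omega_i=3e^2h_0/h(\boldsymbol g_i)$ and $\alpha=1/(3e^2h_0)$, and apply a union bound over $i$. □

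*Consequences used below.* The factor $\alpha$ cancels from $\widehat G$, $\widehat{\mathbf P}$ and $\widehat{\boldsymbol\Omega}$, so we set $\alpha=1$. We work on the event of Lemma 1 for both blocks. If $\mathbf G$ has rows $\boldsymbol g_i^T$, then $\|\mathbf Y\boldsymbol v\|_2\ge\|\mathbf G\boldsymbol v\|_2$ for all $\boldsymbol v$.

For $j\notin B$, put $\beta_l=-\boldsymbol\Omega_{lj}/\boldsymbol\Omega_{jj}$ for $l\ne j$, and $\beta_j=0$. Then

$$\mathbf Y_j=\mathbf Y\boldsymbol\beta+\boldsymbol e,\qquad e_i=\sigma_j\omega_i\zeta_i.\tag{C.1}$$

The $\zeta_i$ are the standardized residuals of $g_{ij}$ given the other coordinates of $\boldsymbol g_i$. Because $j\notin B$, they remain independent standard normals conditionally on all the $\omega_i$ and all other columns of $\mathbf Y$.

Let $\bar\omega^2=m^{-1}\sum_i\omega_i^2$. Under (A.2) or (A.3), Bernstein's inequality gives, with high probability and for all such $j$,

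$$\Big|\frac{\|\boldsymbol e\|_m}{\sigma_j\bar\omega}-1\Big|\le C\sqrt{\frac{\log d}m},\qquad \frac{\sigma_j^2}2\le\|\boldsymbol e\|_m^2\le2w^2\sigma_j^2.\tag{C.2}$$

## Appendix D
## Proof of Theorem IV.1

We first pass from regression errors to matrix errors. Write $\boldsymbol\delta=\widehat{\boldsymbol\beta}^{(j)}-\boldsymbol\beta$.

*Lemma D.1:* Suppose that (C.2) holds, that $\sqrt{\log d/m}\le\varepsilon\le c$, and that every fitted regression satisfies

$$\|\boldsymbol\Sigma^{1/2}\boldsymbol\delta\|_2\le\varepsilon\sigma_j,\qquad\big|\widehat\sigma_j-\|\boldsymbol e\|_m\big|\le\varepsilon\sigma_j.\tag{D.1}$$

Then $\mathrm{Err}\le C\varepsilon\sqrt{\nu k}$.

*Proof:* The factor $\bar\omega$ cancels in $\widehat\tau_j$. Hence $|\widehat\tau_j/\tau_j-1|\le C\varepsilon$, where $\tau_j=\sigma_j/\sigma_d$. Also $\mathbf P_{lj}=-\beta_l\tau_l/\tau_j$ for $l\ne j$.

Since $\boldsymbol\Sigma\succeq\nu^{-1}\mathrm{diag}(\sigma_l^2)$, we have $\sum_l\delta_l^2\sigma_l^2/\sigma_j^2\le\nu\varepsilon^2$. Together with $\|\mathbf P_{*j}\|_2\le\sqrt\nu$, this gives $\|\widetilde{\mathbf P}-\mathbf P\|_{\rm col}\le C\varepsilon\sqrt\nu$. Proposition III.2 now bounds $\|\widehat{\mathbf P}-\mathbf P\|_2$.

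Finally, $\boldsymbol\Omega^\circ_{ij}=\mathbf P_{ij}/(\tau_i\tau_j)$ and $\tau_j^{-2}=\boldsymbol\Omega^\circ_{jj}\le\|\boldsymbol\Omega^\circ\|_2$. Therefore
$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega^\circ\|_2\le C\|\boldsymbol\Omega^\circ\|_2\big(\|\widehat{\mathbf P}-\mathbf P\|_2+\varepsilon\big).\qquad\square$$

We verify (D.1) by the usual square-root Lasso argument [15]. The claim is invariant under rescaling of coordinates, so assume $\boldsymbol\Sigma_{ll}=1$ for all $l$. Theorem 1 of [26] then states that, with probability at least $1-Ce^{-cm}$,

$$\|\mathbf G\boldsymbol v\|_m\ge\tfrac14\|\boldsymbol\Sigma^{1/2}\boldsymbol v\|_2-9\sqrt{\log d/m}\,\|\boldsymbol v\|_1\quad\text{for all }\boldsymbol v.\tag{D.2}$$

With high probability, every $a_l=\|\mathbf Y_l\|_m$ lies in $[1/2,2w]$. By (C.1), a Gaussian tail bound and (C.2), with high probability we also have, for all $l\neq j$,

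$$|\mathbf Y_l^T\boldsymbol e|/m\le\sigma_jwa_l\sqrt{8\log d/m}\le\tfrac\lambda2a_l\|\boldsymbol e\|_m.\tag{D.3}$$

Let $p=\sum_{l\in N_j}a_l|\delta_l|$ and $p'=\sum_{l\notin N_j}a_l|\delta_l|$. Convexity of the norm with (D.3) gives the first inequality below, and optimality in (6) gives the second:
$$-\tfrac\lambda2(p+p')\le\widehat\sigma_j-\|\boldsymbol e\|_m\le\lambda(p-p').$$
Thus $p'\le3p$.

Put $\eta=\|\boldsymbol\Sigma^{1/2}\boldsymbol\delta\|_2$ and $\varepsilon_0=\sqrt{\kappa_us\log d/m}$. Since $p\le2w\sqrt s\|\boldsymbol\delta\|_2\le2w\sqrt{\kappa_us}\,\eta$, each of the quantities
$$\lambda(p+p'),\qquad\lambda\|\boldsymbol\delta\|_1,\qquad\big|\widehat\sigma_j-\|\boldsymbol e\|_m\big|$$
is at most $C\varepsilon_0\eta$. By (A.2), $\varepsilon_0$ is small, so (D.2) gives $\|\mathbf Y\boldsymbol\delta\|_m\ge\eta/8$. On the other hand,
$$\|\mathbf Y\boldsymbol\delta\|_m^2=\widehat\sigma_j^2-\|\boldsymbol e\|_m^2+\tfrac2m\boldsymbol e^T\mathbf Y\boldsymbol\delta\le C\varepsilon_0\eta\sigma_j+C\varepsilon_0^2\eta^2.$$
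Hence $\eta\le C\varepsilon_0\sigma_j$, and (D.1) holds with $\varepsilon=C\varepsilon_0$. Lemma D.1 and $\nu\le\kappa_u$ give (8). □

## Appendix E
## Proof of Theorem IV.2

We combine Assouad's method with a mixture over supports, following the strategy of [27], [5].

*Construction.* Let $q$ be the largest even integer not exceeding $d/(2s)$. For large $d$, we have $q\ge kd^a/4\ge k$. Take $k$ classes of $q$ hubs and $s$ groups of $q/2$ leaves. All other vertices are isolated.

For each group and class, independently choose a uniform injection of the group into the class. Join every leaf to its $k$ images. The resulting graph has degeneracy at most $k$ and maximum degree at most $s$.

Give each leaf $l$ an independent uniform sign $u_l$. For a small $c_0\le a/400$, set
$$\theta^2=c_0\min\{\log d/n,\ 1/(ks)\}.$$
Let $\mathbf B$ be the leaf-by-hub matrix with entry $\theta u_l$ on each edge at $l$. Let $\boldsymbol\Omega$ have unit diagonal and off-diagonal blocks $\mathbf B,\mathbf B^T$. Then $\|\mathbf B\|_2^2\le ks\theta^2\le1/9$, so $\Lambda_{\max}(\boldsymbol\Gamma)\le\|\boldsymbol\Omega\|_2\|\boldsymbol\Sigma\|_2\le2$.

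*One sign cannot be guessed.* Fix a leaf $l$, and condition on the signs and neighbors of all other leaves. The neighbors $h_1,\dots,h_k$ of $l$ are then independent, and each is uniform on $q/2+1$ hubs of its class.

Put $\boldsymbol b=\theta\sum_c\mathbf I_{*h_c}$ and $\boldsymbol\Sigma_0=(\boldsymbol\Omega_{-l,-l})^{-1}$. The hub block of $\boldsymbol\Sigma_0$ is $\mathbf H=(\mathbf I-\mathbf B_0^T\mathbf B_0)^{-1}$, where $\mathbf B_0$ is $\mathbf B$ without row $l$. Since $\|\mathbf B_0^T\mathbf B_0\|_1\le c_0$ and $\mathbf H-\mathbf I=\mathbf B_0^T(\mathbf I-\mathbf B_0\mathbf B_0^T)^{-1}\mathbf B_0$,

$$\|\mathbf H-\mathbf I\|_1\le2c_0,\qquad0\le\mathbf H_{hh}-1\le2s\theta^2.\tag{E.1}$$

With $\psi=\boldsymbol b^T\mathbf H\boldsymbol b\le1/2$, one observation satisfies
$$X_l\sim N\big(0,(1-\psi)^{-1}\big),\qquad\boldsymbol X_{-l}\mid X_l\sim N(-u_lX_l\boldsymbol\Sigma_0\boldsymbol b,\ \boldsymbol\Sigma_0).$$

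Let $\bar\psi$ be the mean of $\theta^2\sum_c\mathbf H_{h_ch_c}$. By (E.1), this sum has standard deviation at most $\sqrt k\,s\theta^4\le c_0\theta^2$. The remaining terms of $\psi$ have total expected absolute value at most $4c_0k\theta^2/q$. Since $n\ge\log^2d$,
$$\sqrt n\,\mathbb E|\psi-\bar\psi|\le5c_0\sqrt n\,\theta^2\le5c_0^2.$$
Replace $\psi$ by $\bar\psi$ in the law of $X_l$, keeping the conditional law of $\boldsymbol X_{-l}$. By Pinsker's inequality, this changes the law of the sample by at most $Cc_0^2$ in total variation.

After the replacement, the observations of $X_l$ are independent of $(\boldsymbol b,u_l)$. Their sum of squares $S$ is at most $100n$ with probability at least $0.98$. Condition on such observations. For either sign, the chi-square divergence of the remaining data from $N(0,\boldsymbol\Sigma_0)^{\otimes n}$ equals
$$\mathbb E\exp(S\boldsymbol b^T\mathbf H\boldsymbol b')-1,$$
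where $\boldsymbol b'$ is an independent copy of $\boldsymbol b$.

Given $\boldsymbol b$, put $f_h=\sum_c|\mathbf H_{hh_c}|$. Then $0\le f_h\le2$ and $\sum_hf_h\le2k$. Convexity gives $e^{S\theta^2f_h}\le1+\frac12f_he^{2S\theta^2}$. Independence across classes then yields
$$\mathbb E\exp(S\boldsymbol b^T\mathbf H\boldsymbol b')\le\exp\Big(\frac{2k}qe^{2S\theta^2}\Big)\le\exp(8d^{-a/2}).$$
For small $c_0$ and large $d$, the laws of the data under $u_l=\pm1$ are therefore within $0.2$ in total variation. Every guess of $u_l$ is wrong with probability at least $0.4$.

*From signs to spectral error.* Let $\widehat{\mathbf B}$ be the leaf-by-hub block of $\widehat{\mathbf P}$, and guess the signs by $\mathrm{sign}(\widehat{\mathbf B}\mathbf 1)$. The expected fraction of errors is at least $0.4$. So the fraction is at least $0.1$ with probability at least $1/3$. Since $\mathbf B\mathbf 1=k\theta\boldsymbol u$, on that event
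$$\|\widehat{\mathbf P}-\mathbf P\|_2^2\ge\frac{\|(\widehat{\mathbf B}-\mathbf B)\mathbf 1\|_2^2}{kq}\ge\frac{k^2\theta^2}{kq}\cdot\frac{sq}{20}=\frac{ks\theta^2}{20}.$$
The probability bound holds on average over the construction, hence for at least one model. □

## Appendix F
## Proof of Theorem IV.3

By Proposition III.1, graph recovery follows once each $N_j$ is shown to be the unique minimizer of $F_j$. We compare residual sums of squares, as in the analysis of best subset selection [28].

Rescaling coordinates shifts each score by a constant, so assume $\boldsymbol\Omega=\mathbf P$. Then $\sigma_j=1$ and $\boldsymbol\Sigma\succeq\mathbf I/\nu$. By (3) and (A.3), $|N_j|\le\nu/\rho^2\le1/\gamma$.

*Design.* The least singular value of an $m\times r$ standard Gaussian matrix is below $\sqrt m-\sqrt r-x$ with probability at most $e^{-x^2/2}$ [29]. Take $x=\sqrt m/4$ and a union bound over supports. Except with probability $e^{-m/40}$,

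$$\|\mathbf Y\boldsymbol v\|_2^2\ge\tfrac m4\boldsymbol v^T\boldsymbol\Sigma\boldsymbol v\quad\text{whenever }\boldsymbol v\text{ has at most }2/\gamma\text{ nonzero entries}.\tag{F.1}$$

*Noise.* Fix $j$ and write $N=N_j$. Let $\Pi_A$ be the projection onto the columns of $\mathbf Y$ in $A$. If $|A\triangle N|=r\ge1$, then $\Pi_{A\cup N}-\Pi_N$ and $\Pi_{A\cup N}-\Pi_A$ are projections of rank at most $r$. By (C.1), the squared norm of either one applied to $\boldsymbol e$ is stochastically dominated by $w^2\chi^2_r$.

We have $\mathbb P(\chi_r^2>20r\log d)\le(\sqrt2d^{-5})^r$, and there are at most $d^r$ such sets $A$. Hence, with high probability, for all $j$ and $A$,

$$\|(\Pi_{A\cup N}-\Pi_N)\boldsymbol e\|_2^2\le L|A\triangle N|,\qquad\|(\Pi_{A\cup N}-\Pi_A)\boldsymbol e\|_2^2\le L|A\triangle N|.\tag{F.2}$$

Taking $A=\emptyset$ gives $\|\Pi_N\boldsymbol e\|_2^2\le L/\gamma=m/17$. By (C.2), $R_0=\mathrm{RSS}_j(N)$ therefore lies in $[m/4,2w^2m]$.

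*Comparison.* Let $A\ne N$ have finite score, and put $t=|N\setminus A|$ and $t'=|A\setminus N|$. We can write
$$(\Pi_{A\cup N}-\Pi_A)\mathbf Y\boldsymbol\beta=(\mathbf I-\Pi_A)\mathbf Y\boldsymbol\beta=\mathbf Y\boldsymbol v,$$
where $\boldsymbol v$ is supported on $A\cup N$ and agrees with $\boldsymbol\beta$ on $N\setminus A$. By (F.1), $\|\mathbf Y\boldsymbol v\|_2^2\ge m\rho^2t/(4\nu)$. Moreover,
$$\mathrm{RSS}_j(A)=R_0-\|(\Pi_{A\cup N}-\Pi_N)\boldsymbol e\|_2^2+\|\mathbf Y\boldsymbol v+(\Pi_{A\cup N}-\Pi_A)\boldsymbol e\|_2^2.$$
Using $\|\boldsymbol x+\boldsymbol y\|_2^2\ge\frac12\|\boldsymbol x\|_2^2-\|\boldsymbol y\|_2^2$ and (F.2), we obtain

$$\mathrm{RSS}_j(A)\ge R_0+\frac{m\rho^2t}{8\nu}-2L(t+t').\tag{F.3}$$

Both $\gamma t$ and $\gamma t'$ lie in $[0,1]$, so $e^{\gamma(t-t')}\le1+2\gamma t-\gamma t'/2$. Consequently,
$$\mathrm{RSS}_j(A)-R_0e^{\gamma(t-t')}\ge t\Big(\frac{m\rho^2}{8\nu}-2L-2\gamma R_0\Big)+t'\Big(\frac{\gamma R_0}2-2L\Big).$$
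The second bracket is at least $L/8$. The first is positive by (A.3), because $2\gamma R_0\le68w^2L$. Thus $F_j(A)>F_j(N)$, and $\widehat G=G$.

*Refitting.* Least squares on $N$ gives $\mathbf Y\boldsymbol\delta=\Pi_N\boldsymbol e$ and $\widehat\sigma_j^2=\|\boldsymbol e\|_m^2-\|\Pi_N\boldsymbol e\|_m^2$. A chi-square bound gives $\|\Pi_N\boldsymbol e\|_2^2\le C(s+\log d)$ for all the regressions, with high probability. Here we may take $s$ to be the true maximum degree, which is at most $\nu/\rho^2$.

By (F.1), condition (D.1) holds with $\varepsilon=C\sqrt{(s+\log d)/m}$, which is small under (A.3). Lemma D.1 gives (9). □

*Remark F.1:* If $n\ge Ck\rho^{-2}\log d$, the search can be run with $d^{4k+O(1)}$ fits. In Step 3, enumerate only the additions. Then repeatedly delete the variable whose removal leaves the least RSS, and score every set visited.

To see that this reaches $N$, consider a superset of $N$ with between $1$ and $20k$ extra elements. Deleting an extra element leaves RSS at most $R_0$. For the deletion of $i\in N$, use $\boldsymbol v^T\boldsymbol\Sigma\boldsymbol v\ge v_i^2/\mathbf P_{ii}\ge\rho^2$ in the derivation of (F.3). The resulting RSS is at least $R_0+m\rho^2/8-2L(1+20k)>R_0$. So the extra elements are deleted first.

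## Appendix G
## Proof of Theorem IV.4

*Case (i).* Consider the $\binom d2$ covariance matrices with unit diagonal and a single correlated pair, of correlation $\rho$. Each model has Kullback–Leibler divergence $-\frac12\log(1-\rho^2)\le\rho^2$ from $N(0,\mathbf I)$. Fano's inequality gives the claim.

*Case (ii).* We hide an edge behind many small coefficients, as in [22]. Cliques allow us to do this while keeping every nonzero partial correlation at least $\rho$ in magnitude.

Take two hubs, numbered $1$ and $2$, and $M=\lfloor1/(36\rho^2)\rfloor$ cliques of $k-1$ vertices each. All other vertices are isolated. Let $\epsilon=\rho/2$. On the clique vertices, let $\mathbf Q$ be block diagonal with blocks $\epsilon\mathbf I+(1-\epsilon)\mathbf 1\mathbf 1^T$.

Let $\mathcal V$ be the space of vectors that sum to zero on each clique. It has dimension $M(k-2)$, and $\mathbf Q=\epsilon\mathbf I$ on it. Put
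$$\phi=9\rho^2\,\mathbf 1^T\mathbf Q^{-1}\mathbf 1\le\frac{9\rho^2M}{1-\epsilon}<\frac13.$$

For $\boldsymbol u\in\mathcal V$, set $\boldsymbol v=3\rho\mathbf 1+\sqrt\epsilon\,\boldsymbol u$. Define a Gaussian model by
$$(X_1,X_2)\sim N\big(0,(\mathbf I-\phi\mathbf 1\mathbf 1^T)^{-1}\big),$$
$$\boldsymbol X_{\rm cliques}\mid X_1,X_2\sim N\big(-(X_1+X_2)\mathbf Q^{-1}\boldsymbol v,\ \mathbf Q^{-1}\big).$$
Since $\boldsymbol v^T\mathbf Q^{-1}\boldsymbol v=\phi+\|\boldsymbol u\|_2^2$, its precision matrix is
$$\begin{pmatrix}\mathbf I+\|\boldsymbol u\|_2^2\mathbf 1\mathbf 1^T&\mathbf 1\boldsymbol v^T\\ \boldsymbol v\mathbf 1^T&\mathbf Q\end{pmatrix}.$$

Under the null, take $\boldsymbol u=0$. Under the alternative, draw $\boldsymbol u$ uniformly from the sphere of radius $\sqrt{2\rho}$ in $\mathcal V$. The edge $\{1,2\}$ is present only under the alternative.

Each clique vertex has degree $k$, so both graphs have degeneracy at most $k$. Every entry of $\boldsymbol v$ is at least $2\rho$, and every diagonal entry of the precision matrix is at most $1+2\rho$. Hence all nonzero partial correlations have magnitude at least $\rho$.

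The hubs have the same law in all these models, and $\mathrm{Var}(X_1+X_2)=2/(1-2\phi)\le6$. So $S=\sum_{i=1}^n(x_{i1}+x_{i2})^2$ is at most $60n$ with probability at least $0.9$. Condition on such hub observations, and let $\boldsymbol u'$ be an independent copy of $\boldsymbol u$. The chi-square divergence of the alternative from the null is
$$\mathbb E\exp(S\boldsymbol u^T\boldsymbol u')-1\le\exp\Big(\frac{2S^2\rho^2}{M(k-2)}\Big)-1\le\exp\Big(\frac{Cn^2\rho^4}{k}\Big)-1.$$
For $n\le c\sqrt k/\rho^2$ with $c$ small, the total variation distance is therefore at most $1/3$. Every test for the edge $\{1,2\}$ then errs with probability at least $1/3$ under one of the models. □

## References

[1] T. Zhao and H. Liu, "Calibrated precision matrix estimation for high-dimensional elliptical distributions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[2] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

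[3] T. Sun and C.-H. Zhang, "Sparse matrix inversion with scaled Lasso," *J. Mach. Learn. Res.*, vol. 14, 2013.

[4] H. Liu and L. Wang, "TIGER: A tuning-insensitive approach for optimally estimating Gaussian graphical models," *Electron. J. Statist.*, vol. 11, 2017.

[5] T. Cai, W. Liu, and H. Zhou, "Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation," *Ann. Statist.*, vol. 44, 2016.

[6] W. Wang, M. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. ISIT*, 2010.

[7] S. Misra, M. Vuffray, and A. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Proc. COLT*, 2020.

[8] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[9] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

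[10] P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Statist.*, vol. 5, 2011.

[11] T. Móri, "The maximum degree of the Barabási–Albert random tree," *Combin. Probab. Comput.*, vol. 14, 2005.

[12] D. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[13] P. Li, "Estimators and tail bounds for dimension reduction in $\ell_\alpha$ $(0<\alpha\le2)$ using stable random projections," in *Proc. SODA*, 2008.

[14] J. Chen and Z. Chen, "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, vol. 95, 2008.

[15] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

[16] R. Tandon and P. Ravikumar, "Learning graphs with a few hubs," in *Proc. ICML*, 2014.

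[17] K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten, "Learning graphical models with hubs," *J. Mach. Learn. Res.*, vol. 15, 2014.

[18] A. McGillivray, A. Khalili, and D. Stephens, "Estimating sparse networks with hubs," arXiv:1904.09394, 2019.

[19] A. Anandkumar, V. Tan, F. Huang, and A. Willsky, "High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion," *J. Mach. Learn. Res.*, vol. 13, 2012.

[20] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," in *Proc. FOCS*, 2021.

[21] N. El Karoui, "Operator norm consistent estimation of large-dimensional sparse covariance matrices," *Ann. Statist.*, vol. 36, 2008.

[22] Z. Ren, T. Sun, C.-H. Zhang, and H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, vol. 43, 2015.

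[23] Z. Lu and L. Feng, "Robust sparse precision matrix estimation and its applications," arXiv:2503.03575, 2025.

[24] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distrib. Comput.*, vol. 22, 2010.

[25] K. Davidson and A. Donsig, "Norms of Schur multipliers," *Illinois J. Math.*, vol. 51, 2007.

[26] G. Raskutti, M. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, 2010.

[27] T. Cai and H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, 2012.

[28] M. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[29] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
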